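\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Copt}{C^{\mathrm{OPT}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Id}{\mathbf{I}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Equilibrium Power Allocation\\ for Large Multipath CDMA Systems}
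\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonneau, Debbah, Altman and Hj{\o}rungnes found that, in a large uplink CDMA system with frequency selective fading, the equilibrium power of a user is an explicit constant divided by the energy of its channel. We give a short proof that relies on no result of random matrix theory. Users are exchanged one at a time for their effective interference, and a single induction on a sixth moment gives both the MMSE SINR and the capacity. The setting is the original one: Gaussian codes, independent symmetric paths, a feasible load, and a power limit that does not bind. For the matched and MMSE filters, we prove that the exact Nash equilibrium of the finite game approaches the formula almost surely and uniformly over the users. The allocation for the optimum filter, defined as in the original work by a target sum capacity, follows from the same computation. With successive cancellation, we recover the published formula for the matched filter and correct the one for the MMSE filter.
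\end{abstract}

\section{Introduction}

A mobile that raises its power improves its own link, but drains its battery and disturbs the other links. When each mobile maximizes the number of bits it delivers per joule, power control becomes a non-cooperative game \cite{goodman,meshkati}. The Nash equilibrium of this game depends on all the codes and channels in the cell, which no mobile knows.

Bonneau, Debbah, Altman and Hj{\o}rungnes \cite{bdah} found that this dependence disappears in large multipath CDMA systems. Their main result is that user $k$, whose channel has total energy $E_k$, transmits with power
\begin{equation}
\bar P_k^{\mathrm{MF}}=\frac1{E_k}\,\frac{\sigma^2\bs}{1-\alpha\bs}
\qquad\text{or}\qquad
\bar P_k^{\mathrm{MMSE}}=\frac1{E_k}\,\frac{\sigma^2\bs}{1-\alpha\frac{\bs}{1+\bs}}
\label{eq:main}
\end{equation}
for the matched and MMSE filters respectively, provided that these values are positive, finite and allowed by the power limit. Here $\alpha$ is the load, $\sigma^2$ the noise variance, and $\bs$ the most energy-efficient Signal to Interference plus Noise Ratio (SINR). For the optimum filter, $\bs$ is replaced in the second formula by a number $\beta^+$ fixed by a capacity equation. The derivation in \cite{bdah} starts from the limiting SINR for a general variance profile \cite{tlv}, which rests on Girko's theorem \cite{girko}. It then argues that the profile averages out.

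In this paper, the result is proved from first principles. We guess the SINRs and replace every user by the Gaussian noise that the guess assigns to it. The guess can be checked in one line against this noise. We then put the true users back one at a time. Each exchange multiplies the error bound by $1+O(1/N)$, where $N$ is the spreading length, so the guess survives all $O(N)$ exchanges. Following the determinant through the same exchanges gives the capacity. A monotonicity argument then locates the exact equilibrium. The only tools are the Sherman--Morrison formula, elementary inequalities and the Borel--Cantelli lemma, together with Khintchine's inequality if the number of paths grows with $N$.

Sec.~\ref{sec:related} compares this argument with earlier ones. Sec.~\ref{sec:notation} fixes the notation and Sec.~\ref{sec:model} the model. The SINR and the capacity are evaluated in Sec.~\ref{sec:sinr}, and the game is treated in Sec.~\ref{sec:game}. The main theorem is in Sec.~\ref{sec:pa}, and its version for successive interference cancellation (SIC) is in Sec.~\ref{sec:sic}. The remaining proofs follow the conclusion.

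\section{Related Work}
\label{sec:related}

The utility is that of \cite{goodman}, and the flat fading case of \eqref{eq:main} is due to Meshkati \emph{et al.} \cite{meshkati}. Effective interference was introduced by Tse and Hanly \cite{tsehanly}. The capacity for equal received powers and flat fading is due to Verd\'u and Shamai \cite{vs}. Large-system formulas for MMSE SIC under flat fading appear in \cite{buzzi}.

The random matrix input of \cite{bdah} can also be drawn from general theorems on deterministic equivalents \cite{hln,louart}. Their proofs use the concentration of quadratic forms in arbitrary matrices, control the fluctuations of the resolvent, derive an approximate system of fixed point equations, and show that this system is stable. To reach the results of \cite{bdah}, one must still average the profile and, for the capacity, integrate over the noise level. Yaskov \cite{yaskov} has a short proof of the Marchenko--Pastur law for vectors whose quadratic forms concentrate around the normalized trace. That hypothesis fails here: with two Rayleigh paths, the quadratic form of a normalized signature in $\mathrm{diag}(\cos(2\pi n/N))$ stays random in the limit. Conditioning on the fading restores concentration, but brings the profile back.

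Exchanging summands one at a time is Lindeberg's idea. Adding rank-one terms successively goes back to Marchenko and Pastur \cite{mp}, and resolvents are followed along characteristics in \cite{sw}. The closest argument to ours is that of Cheng and Montanari \cite[Sec.~7]{cm}. They add i.i.d.\ samples while lowering a regularization, so that the resolvent is nearly a martingale. Their regularization follows an update rule, and their estimates use the Hanson--Wright inequality. They aim at much finer bounds than we need. Here the term exchanged for each user is fixed in advance, and the error is measured on a single test vector. The next user's signature is itself such a test vector, so the estimate closes on itself. This removes the trace lemma, the separate concentration step and the stability analysis. No averaging of a profile or integration over the noise is needed either.

On the game side, we use the monotonicity and scalability identified by Yates \cite{yates}. Enclosing the exact powers between perturbations of their large-system values is also a known device; see \cite[App.~G]{lad}. We prove the version that we need.

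\section{Notations and a Moment Inequality}
\label{sec:notation}

The Euclidean and spectral norms are written $\norm{\cdot}$, and $\norm{X}_6=(\EE\abs{X}^6)^{1/6}$. The letter $C$ and the symbol $O(\cdot)$ involve deterministic constants that do not depend on $N$, on the user, or on the step of an induction.

\begin{definition}
We write $X\simeq Y$ when $\norm{X-Y}_6\le CN^{-1/2}$.
\end{definition}

If $X_k\simeq Y_k$ for $O(N)$ indices $k$, Markov's inequality gives
\begin{equation}
\Pr\Bigl(\max_k\abs{X_k-Y_k}>\delta\Bigr)\le C\delta^{-6}N^{-2}.
\label{eq:bc}
\end{equation}
By the Borel--Cantelli lemma, the maximum then tends to $0$ almost surely (a.s.).

\begin{lemma}
\label{lem:step}
Let $Z$ and $\Delta$ be real random variables, with $Z$ measurable with respect to a $\sigma$-field $\mathcal F$. Let $\varepsilon\ge N^{-1/2}$. If
\[
\norm{Z}_6\le\varepsilon,\qquad \norm{\Delta}_6\le \frac cN,\qquad \norm{\EE[\Delta\mid\mathcal F]}_6\le\frac{c\,\varepsilon}{N},
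\]
then $\norm{Z+\Delta}_6\le\bigl(1+(1+c)^6/N\bigr)\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Expand $\EE(Z+\Delta)^6$ and apply H\"older's inequality to each term. We have $\EE[Z^5\Delta]=\EE\bigl[Z^5\,\EE[\Delta\mid\mathcal F]\bigr]\le c\varepsilon^6/N$. For $2\le r\le6$, we have $\EE[Z^{6-r}\Delta^r]\le\varepsilon^{6-r}(c/N)^r\le c^r\varepsilon^6/N$, because $(N\varepsilon)^r\ge N$. Hence $\EE(Z+\Delta)^6\le\bigl(1+(1+c)^6/N\bigr)\varepsilon^6$.
\end{IEEEproof}

By iteration, a sum of $O(N)$ martingale differences, each with $\norm{\cdot}_6\le C/N$, is $\simeq0$.

\section{Model}
\label{sec:model}

We use the frequency domain model of \cite[Secs.~IV and VII-B]{bdah}. There are $K$ users, and $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$. The base station receives
\[
\mathbf y=\sum_{k=1}^K\sqrt{P_k}\,(\mathbf h_k\odot\mathbf w_k)\,s_k+\mathbf n\in\CC^N,
\]
where $\odot$ is the entrywise product. The symbols $s_k$ have unit power, and $\mathbf n$ is white Gaussian noise of variance $\sigma^2>0$. The chips $w_{nk}$ are i.i.d.\ $\mathcal{CN}(0,1/N)$ and independent of the channels. The frequency response and the energy of channel $k$ are
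\[
h_{nk}=\sum_{\ell=0}^{L-1}\eta_{k\ell}\,e^{-2\pi i n\ell/N},\qquad
E_k=\sum_{\ell=0}^{L-1}\abs{\eta_{k\ell}}^2=\frac1N\sum_{n=1}^N\abs{h_{nk}}^2 .
\]
The path gains $\eta_{k\ell}$ are independent, each has the same law as its negative, and $E_k>0$ a.s.\footnote{This is the evenness used in \cite[App.~XI-D]{bdah}. It must be read jointly in the real and imaginary parts: for two gains uniform on $\{1+i,-1,-i\}$, the mean of $\abs{h_{Nk}}^2/E_k$ is $28/27$, whereas that appendix needs the value $1$. For $L=1$ the symmetry can be dropped, since the sign of a signature affects neither the SINRs nor the capacity.} The gains need not be bounded or identically distributed, and $L\le N$ may vary with $N$.

Define the received powers and the normalized signatures by
\[
q_k=P_kE_k,\qquad \bx_k=(\mathbf h_k\odot\mathbf w_k)/\sqrt{E_k}.
\]
From now on, we condition on the unordered pairs $\{\eta_{k\ell},-\eta_{k\ell}\}$. This fixes the energies. What remains random is the codes and one fair sign per path. No constant will depend on the conditioning, so \eqref{eq:bc} also holds unconditionally.

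\begin{lemma}
\label{lem:sig}
The vectors $\bx_k$ are independent and, for every deterministic $\bv\in\CC^N$,
\[
\EE\,\bx_k\bx_k^H=\frac1N\Id,\qquad
\norm{\,\abs{\bv^H\bx_k}^2}_6\le\frac CN\norm{\bv}^2,\qquad
\norm{\bx_k}^2\simeq1 .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:sig}.
\end{IEEEproof}

\section{Asymptotic SINR Expressions}
\label{sec:sinr}

Let $J_k$ be the set of users that interfere with user $k$. It is $\{j: j\ne k\}$ without cancellation and $\{j:j>k\}$ with SIC. Put
\[
\bR_k(\bq)=\sigma^2\Id+\sum_{j\in J_k}q_j\bx_j\bx_j^H .
\]
A filter $\bc$ normalized by $\bc^H\bx_k=1$ has SINR $q_k/(\bc^H\bR_k\bc)$. The matched filter is $\bc=\bx_k/\norm{\bx_k}^2$, and the MMSE filter minimizes $\bc^H\bR_k\bc$. The exact SINR is therefore $\beta_k=q_k/I_k(\bq)$, with
\begin{equation}
I_k^{\mathrm{MF}}=\frac{\bx_k^H\bR_k\bx_k}{\norm{\bx_k}^4},\qquad
I_k^{\mathrm{MMSE}}=\min_{\bc^H\bx_k=1}\bc^H\bR_k\bc=\frac1{\bx_k^H\bR_k^{-1}\bx_k}.
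\label{eq:I}
\end{equation}

\subsection{Matched Filter}

\begin{proposition}
\label{prop:mf}
For deterministic received powers $0\le q_j\le C$,
\[
\max_k\Bigl|I_k^{\mathrm{MF}}(\bq)-\sigma^2-\frac1N\sum_{j\in J_k}q_j\Bigr|\to0\quad\text{a.s.}
\]
\end{proposition}

\begin{IEEEproof}
With $\bv=\bx_k/\norm{\bx_k}$, we have $\norm{\bx_k}^2I_k^{\mathrm{MF}}=\sigma^2+\sum_{j\in J_k}q_j\abs{\bv^H\bx_j}^2$. Given $\bx_k$, the summands are independent, with means $q_j/N$ and $\norm{\cdot}_6\le C/N$. By Lemma~\ref{lem:step}, their sum is $\simeq\frac1N\sum_{j\in J_k}q_j$. Since $\norm{\bx_k}^2\simeq1$, the claim follows from \eqref{eq:bc}.
\end{IEEEproof}

\subsection{MMSE Filter}

The next proposition is the core of the paper. It says that a guess $b_1,\dots,b_m$ for the SINRs only has to be checked against one deterministic matrix.

\begin{proposition}
\label{prop:mmse}
Let $\bg_1,\dots,\bg_m\in\CC^N$ be independent random vectors, with $m\le CN$. Let $b_1,\dots,b_m\ge0$ be deterministic, and put
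\[
\bA_j=\frac{\EE\,\bg_j\bg_j^H}{1+b_j},\qquad \bM=\Bigl(\sigma^2\Id+\sum_{j=1}^m\bA_j\Bigr)^{-1}.
\]
Assume that, for all $j$ and all deterministic $\bv$,
\begin{equation}
\norm{\,\abs{\bv^H\bg_j}^2}_6\le\frac CN\norm{\bv}^2
\qquad\text{and}\qquad
\bg_j^H\bM\bg_j\simeq b_j .
\label{eq:hyp}
\end{equation}
Then, for all $k$,
\[
\bg_k^H\Bigl(\sigma^2\Id+\sum_{j\ne k}\bg_j\bg_j^H\Bigr)^{-1}\bg_k\simeq b_k .
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:mmse}.
\end{IEEEproof}

We will take $\bg_j=\sqrt{q_j}\,\bx_j$ with bounded deterministic $q_j$. The first condition in \eqref{eq:hyp} then holds by Lemma~\ref{lem:sig}, and $\bM$ is a multiple of the identity.

\subsection{Optimum Filter}

The optimum filter achieves the sum capacity per dimension,
\[
\Copt=\frac1N\log_2\det\Bigl(\Id+\sigma^{-2}\sum_j\bg_j\bg_j^H\Bigr).
\]

\begin{proposition}
\label{prop:opt}
Under the hypotheses of Prop.~\ref{prop:mmse},
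\[
\Copt\ln2\simeq\frac1N\sum_{j=1}^m\Bigl(\ln(1+b_j)-\frac{b_j}{1+b_j}\Bigr)-\frac1N\ln\det(\sigma^2\bM).
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

Although it is not needed below, any deterministic bounded profile $\rho_{nk}=P_k\abs{h_{nk}}^2$ is covered as well. Take $\bg_k=\sqrt{P_k}\,\mathbf h_k\odot\mathbf w_k$ and a nonnegative solution of
\[
b_k=\frac1N\sum_{n=1}^N\frac{\rho_{nk}}{\sigma^2+\frac1N\sum_j\rho_{nj}/(1+b_j)} .
\]
Iteration from $0$ produces one, because the right-hand side is bounded, continuous and nondecreasing. The matrix $\bM$ is diagonal, so $\bg_k^H\bM\bg_k-b_k$ is a sum of independent centered terms, and \eqref{eq:hyp} holds by Lemma~\ref{lem:step}. This gives finite-size forms of the SINR equation and the capacity identity in \cite[Props.~2 and 3]{bdah}.

\section{Games and Equilibria}
\label{sec:game}

User $k$ chooses a finite power $P_k\in[0,\Pmax]$ and receives the utility $u_k=\gamma(\beta_k)/P_k$. The limit $\Pmax$ may be infinite, or may depend on $N$ and on the channels. As in \cite{bdah}, the throughput $\gamma$ has a unique most efficient SINR $\bs>0$. Precisely, $f(\beta)=\gamma(\beta)/\beta$ is nonnegative, extends continuously to $[0,\infty)$, and is strictly increasing up to $\bs$ and strictly decreasing afterwards. For example, $\gamma(\beta)=(1-e^{-\beta})^{100}$ has $\bs\approx6.5$.

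We have $u_k=E_kf(\beta_k)/I_k$, which also defines $u_k$ at zero power, and $I_k$ does not depend on $q_k$. The best response of user $k$ is thus the received power
\[
T_k(\bq)=\min\{\bs I_k(\bq),\,\Pmax E_k\}>0 .
\]
The (pure) Nash equilibria are the fixed points of $T$. The following deterministic statement holds for both filters, with or without SIC.

\begin{proposition}
\label{prop:game}
Let $0<\delta<1$. Suppose that a vector $\bar\bq$ satisfies, for all $k$,
\[
0<\bar q_k\le\Pmax E_k,\qquad \abs{\bs I_k(\bar\bq)-\bar q_k}\le\delta\bs\sigma^2/4,
\]
and that $0<\norm{\bx_k}^2\le2$ for all $k$. Then the game has exactly one Nash equilibrium $\bq$, and $\max_k\abs{q_k/\bar q_k-1}\le\delta$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:game}.
\end{IEEEproof}

The equilibrium powers depend on the codes, so Sec.~\ref{sec:sinr} does not apply to them directly. By Prop.~\ref{prop:game}, it is enough to evaluate the interference at one deterministic vector $\bar\bq$.

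\section{Power Allocation in the Nash Equilibrium}
\label{sec:pa}

Call $b>0$ \emph{admissible} if $z=\alpha b/(1+b)$ is less than $1$, that is, if $\alpha<1+1/b$. For such $b$, put
\[
Q(b)=\frac{\sigma^2b}{1-z},\qquad
\Phi(b)=\alpha\log_2(1+b)-z\log_2e-\log_2(1-z).
\]
The optimum filter has no SINR of its own. Its allocation is defined in \cite{bdah} as the MMSE allocation $Q(b)/E_k$ whose sum capacity is $\alpha\log_2(1+\bs)$, and we keep this definition. The theorem below contains (34), (38) and Prop.~6 of \cite{bdah}. The flat fading results are the case $L=1$.

\begin{theorem}
\label{th:main}
Consider the model of Sec.~\ref{sec:model} and the game of Sec.~\ref{sec:game}, without cancellation.
\begin{enumerate}
\item[(a)] Take the matched filter with $\alpha<1/\bs$, or the MMSE filter with $\alpha<1+1/\bs$. Let $\bar P_k$ be given by \eqref{eq:main}, and assume $\bar P_k\le\Pmax$ for all $k$. Almost surely, for all large $N$ the game has a unique Nash equilibrium $(P_1,\dots,P_K)$, and
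\[
\max_k\abs{P_k/\bar P_k-1}\to0 .
\]
\item[(b)] For admissible $b$, the allocation $P_k=Q(b)/E_k$ gives $\Copt\to\Phi(b)$ a.s. Exactly one admissible $\beta^+$ satisfies $\Phi(\beta^+)=\alpha\log_2(1+\bs)$. The allocation for the optimum filter is therefore
\[
P_k=\frac1{E_k}\,\frac{\sigma^2\beta^+}{1-\alpha\frac{\beta^+}{1+\beta^+}} .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may compute with $K/N$ in place of $\alpha$. Indeed, this multiplies all the proposed powers by a common factor $\lambda\to1$. Each $I_k$ is then multiplied by a factor between $1$ and $\lambda$, and $\Copt$ moves by at most $\abs{\log_2\lambda}$. Since $\max_k\abs{\norm{\bx_k}^2-1}\to0$ a.s., Prop.~\ref{prop:game} reduces (a) to
\begin{equation}
\max_k\abs{\bs I_k(\bar\bq)-\bar q_k}\to0\quad\text{a.s.},\qquad\text{where }\bar q_k=\bar P_kE_k .
\label{eq:goal}
\end{equation}

\emph{Matched filter.} The common value $\bar q=\sigma^2\bs/(1-\alpha\bs)$ satisfies $\bs(\sigma^2+\alpha\bar q)=\bar q$. Hence \eqref{eq:goal} is Prop.~\ref{prop:mf}.

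\emph{MMSE filter.} For admissible $b$, take $\bg_j=\sqrt{Q(b)}\,\bx_j$ and $b_j=b$. Then
\[
\bM^{-1}=\Bigl(\sigma^2+\frac{\alpha Q(b)}{1+b}\Bigr)\Id=\frac{Q(b)}{b}\,\Id,
\qquad\text{so}\qquad
\bg_j^H\bM\bg_j=b\norm{\bx_j}^2\simeq b .
\]
By Prop.~\ref{prop:mmse} and \eqref{eq:bc}, $\max_k\abs{\beta_k-b}\to0$ a.s. As $I_k=Q(b)/\beta_k$, the choice $b=\bs$ gives \eqref{eq:goal}.

\emph{Optimum filter.} In the same computation, $\sigma^2\bM=(1-z)\Id$. Prop.~\ref{prop:opt} thus gives $\Copt\to\Phi(b)$ a.s. Both $\alpha\ln(1+b)$ and $-z-\ln(1-z)$ vanish at $b=0$ and increase continuously and strictly with $b$. At the upper end of the admissible interval, $b\to\infty$ or $z\to1$. So $\Phi$ takes every positive value exactly once.
\end{IEEEproof}

The proof also justifies the decentralized use of \eqref{eq:main}. If every user plays $\bar P_k$, then user $k$ obtains at least the fraction $f(\beta_k)/f(\bs)$ of its best-response utility, and this fraction tends to $1$ a.s., uniformly in $k$. The channel hardening noted in \cite{bdah} is the law of large numbers: if the gains are i.i.d.\ copies of $\zeta/\sqrt L$ with $\EE\abs{\zeta}^2<\infty$, each $E_k$ tends in probability to $\EE\abs{\zeta}^2$ as $L\to\infty$.

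\section{Successive Interference Cancellation}
\label{sec:sic}

\subsection{SIC Power Allocations}

Let the decoding order be any function of the energies and of a random signal independent of the codes and channels. Both ordering mechanisms of \cite{bdah} are of this kind. We condition on the signal as well and number the users by their rank, so Lemma~\ref{lem:sig} still holds. Cancellation is perfect, which means $J_k=\{j:j>k\}$.

\begin{theorem}
\label{th:sic}
For the matched filter with SIC, let
\begin{equation}
\bar q_k=\sigma^2\bs\,(1+\bs/N)^{K-k}.
\label{eq:mfsic}
\end{equation}
For the MMSE filter with SIC, define $\bar q_K,\dots,\bar q_1>0$ successively by
\begin{equation}
\frac{\sigma^2}{\bar q_k}+\frac1N\sum_{j>k}\frac{\bar q_j}{\bar q_k+\bs\bar q_j}=\frac1{\bs}.
\label{eq:mmsesic}
\end{equation}
In either case, assume $\bar P_k=\bar q_k/E_k\le\Pmax$ for all $k$. Then the conclusion of Theorem~\ref{th:main}(a) holds for every load $\alpha$.
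\end{theorem}

\begin{IEEEproof}
Again it suffices to check \eqref{eq:goal}. The values \eqref{eq:mfsic} are at most $\sigma^2\bs e^{\bs K/N}$ and satisfy $\bar q_k=\bs\bigl(\sigma^2+\frac1N\sum_{j>k}\bar q_j\bigr)$. Prop.~\ref{prop:mf} settles this case.

The left-hand side of \eqref{eq:mmsesic} decreases from $\infty$ to $0$ as $\bar q_k$ grows, so $\bar q_k$ is well defined. Fix $k$ and put $b_j=\bs\bar q_j/\bar q_k$ for $j\ge k$. Then \eqref{eq:mmsesic} reads
\begin{equation}
\frac{\bar q_k}{\bs}=\sigma^2+\frac1N\sum_{j>k}\frac{\bar q_j}{1+b_j}.
\label{eq:sicb}
\end{equation}
By downward induction, $\bar q_k$ lies between $\sigma^2\bs$ and the value \eqref{eq:mfsic}. Apply Prop.~\ref{prop:mmse} to $\bg_j=\sqrt{\bar q_j}\,\bx_j$, $j\ge k$. By \eqref{eq:sicb}, $\bM^{-1}=(\bar q_k/\bs+O(1/N))\Id$, so $\bg_j^H\bM\bg_j=(b_j+O(1/N))\norm{\bx_j}^2\simeq b_j$. Hence $\beta_k\simeq b_k=\bs$, with a constant independent of $k$, and \eqref{eq:goal} follows from \eqref{eq:bc}.
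\end{IEEEproof}

\subsection{Comparison with the Published Formulas}

Formula \eqref{eq:mfsic} agrees with \cite[Sec.~VIII-C]{bdah}. For the MMSE filter, that section states, for all loads, the received powers
\begin{equation}
\sigma^2\bs\Bigl(1+\frac1N\,\frac{\bs}{1+\bs}\Bigr)^{K-k}.
\label{eq:wrong}
\end{equation}
They solve \eqref{eq:sicb} with $\bs$ in place of $b_j$. However, the effective interference of user $j$ on user $k$ is governed by the SINR that $j$ has at stage $k$, before any further cancellation, and this is $b_j$.

One can see that \eqref{eq:wrong} is false in general without using Prop.~\ref{prop:mmse}. At an equilibrium with $\Pmax=\infty$, all SINRs equal $\bs$. Repeated use of $\det(\bR+\bg\bg^H)=(1+\bg^H\bR^{-1}\bg)\det\bR$, followed by the inequality of arithmetic and geometric means, gives
\[
(1+\bs)^K=\det\Bigl(\Id+\sigma^{-2}\sum_kq_k\bx_k\bx_k^H\Bigr)\le\Bigl(1+\frac1{N\sigma^2}\sum_kq_k\norm{\bx_k}^2\Bigr)^N .
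\]
If the $q_k$ were uniformly asymptotic to \eqref{eq:wrong}, we would obtain
\[
(1+\bs)^\alpha\le1+(1+\bs)\bigl(e^{\alpha\bs/(1+\bs)}-1\bigr).
\]
This fails for large $\alpha$, since $\ln(1+\bs)>\bs/(1+\bs)$. With the value $\bs=6.48$ of \cite{bdah} and $\alpha=2$, the left-hand side exceeds $55$ and the right-hand side is below $36$. The formulas without cancellation are not affected.

\section{Conclusion}

Under the hypotheses of Theorem~\ref{th:main}, the allocations of \cite{bdah} for the matched, MMSE and optimum filters follow from one moment inequality, one exchange argument and the monotonicity of best responses. The fading enters only through Lemma~\ref{lem:sig}: once normalized by the channel energy, a signature has a scalar covariance and nearly unit length. This is why the energy is the only feature of its channel that a user needs to know.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sig}}
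\label{app:sig}

Different users have independent signs and codes. Drop the index $k$ and put $d_n=\abs{h_n}^2/E$, so that $\sum_nd_n=N$. Averaging over the signs cancels the cross terms in $\abs{h_n}^2$, so $\EE d_n=1$. Moreover $\norm{d_n}_6\le C$. For bounded $L$, this follows from the Cauchy--Schwarz bound $d_n\le L$. In general it is Khintchine's inequality \cite{haagerup}: for independent fair signs and complex numbers $a_\ell$, one has $\EE\abs{\sum_\ell\pm a_\ell}^{12}\le C\bigl(\sum_\ell\abs{a_\ell}^2\bigr)^6$ with an absolute constant.

Given the signs, $\bx$ is circular Gaussian with covariance $\mathrm{diag}(d_n)/N$. This proves the first claim. It also shows that $\abs{\bv^H\bx}^2$ is conditionally exponential with mean $\frac1N\sum_n\abs{v_n}^2d_n$, so
\[
\norm{\,\abs{\bv^H\bx}^2}_6\le\frac{(6!)^{1/6}}N\sum_n\abs{v_n}^2\norm{d_n}_6\le\frac CN\norm{\bv}^2 .
\]
Finally, $\norm{\bx}^2-1=\sum_nd_n(\abs{w_n}^2-1/N)$. If the signs are revealed first, the terms are martingale differences with $\norm{\cdot}_6\le C/N$, and Lemma~\ref{lem:step} applies.

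\subsection{Proof of Prop.~\ref{prop:mmse}}
\label{app:mmse}

The first condition in \eqref{eq:hyp} gives $\norm{\bA_j}\le C/N$ and, by summing over coordinates, $\bigl\|\norm{\bg_j}^2\bigr\|_6\le C$. For $0\le t\le m$, let
\[
\bG_t=\Bigl(\sigma^2\Id+\sum_{j\le t}\bg_j\bg_j^H+\sum_{j>t}\bA_j\Bigr)^{-1},\qquad
\varepsilon_t=\max\Bigl\{N^{-1/2},\ \sup_{\norm{\bv}=1}\norm{\bv^H(\bG_t-\bM)\bv}_6\Bigr\},
\]
where the supremum is over deterministic vectors. Since $\bG_0=\bM$, we have $\varepsilon_0=N^{-1/2}$. We show that $\varepsilon_t\le(1+C/N)\varepsilon_{t-1}$.

Fix $t\ge1$ and write $\bg,b,\bA,\bG$ for $\bg_t,b_t,\bA_t,\bG_{t-1}$. Let $\EE'$ be the conditional expectation given $\bg_1,\dots,\bg_{t-1}$, and put
\[
\bB=(\bG^{-1}-\bA)^{-1},\qquad \xi=\bg^H\bB\bg\ge0 .
\]
The matrices $\bG$ and $\bB$ are positive definite, have norm at most $\sigma^{-2}$, and depend only on $\bg_1,\dots,\bg_{t-1}$. The identity $\bB-\bG=\bB\bA\bG$ gives
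\begin{equation}
\norm{\bB-\bG}\le C/N,\qquad \norm{\bB-\bG-\bB\bA\bB}\le C/N^2 .
\label{eq:BG}
\end{equation}

\emph{The incoming user has nearly the guessed SINR.} Write
\[
\xi-b=\bg^H(\bB-\bG)\bg+\bg^H(\bG-\bM)\bg+(\bg^H\bM\bg-b).
\]
Since $\bg$ is independent of $\bG$, we may condition on $\bg$ and use it as the test vector. The middle term therefore has $\norm{\cdot}_6\le\varepsilon_{t-1}\bigl\|\norm{\bg}^2\bigr\|_6$. The other two terms are bounded by \eqref{eq:BG} and \eqref{eq:hyp}. Thus
\begin{equation}
\norm{\xi-b}_6\le C\varepsilon_{t-1}.
\label{eq:xi}
\end{equation}

\emph{The exchange is nearly unbiased.} Fix a unit vector $\bv$ and let $\bu=\bB\bv$. The Sherman--Morrison formula gives $\bG_t=\bB-\bB\bg\bg^H\bB/(1+\xi)$, and by definition $\bu^H\bA\bu=\EE'\abs{\bu^H\bg}^2/(1+b)$. With \eqref{eq:BG}, we get
\[
\Delta:=\bv^H(\bG_t-\bG)\bv=\frac{\EE'\abs{\bu^H\bg}^2}{1+b}-\frac{\abs{\bu^H\bg}^2}{1+\xi}+O(N^{-2}).
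\]
The vector $\bu$ is bounded and independent of $\bg$, so $\norm{\Delta}_6\le C/N$ by \eqref{eq:hyp}. Since $b,\xi\ge0$, H\"older's inequality and \eqref{eq:hyp} also give
\[
\abs{\EE'\Delta}\le\EE'\bigl[\abs{\bu^H\bg}^2\abs{\xi-b}\bigr]+\frac C{N^2}
\le\frac CN\bigl(\EE'\abs{\xi-b}^6\bigr)^{1/6}+\frac C{N^2}.
\]
By \eqref{eq:xi}, $\norm{\EE'\Delta}_6\le C\varepsilon_{t-1}/N$.

\emph{Conclusion.} Lemma~\ref{lem:step}, applied with $Z=\bv^H(\bG-\bM)\bv$, yields $\varepsilon_t\le(1+C/N)\varepsilon_{t-1}$. The constant depends only on $\sigma^2$ and on the constants in the hypotheses. As $m\le CN$, every $\varepsilon_t$ is $O(N^{-1/2})$. By \eqref{eq:xi},
\begin{equation}
\xi\simeq b\quad\text{at every step }t.
\label{eq:all}
\end{equation}
At the last step, $\bB=(\sigma^2\Id+\sum_{j<m}\bg_j\bg_j^H)^{-1}$, so \eqref{eq:all} is the claim for $k=m$. The hypotheses do not depend on the numbering, so any user can be placed last.

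\subsection{Proof of Prop.~\ref{prop:opt}}
\label{app:opt}

In the notation above, $\bG_t^{-1}=\bB^{-1}+\bg\bg^H$ and $\bG_{t-1}^{-1}=\bB^{-1}+\bA$. Therefore
\[
\ln\det\bG_t^{-1}-\ln\det\bG_{t-1}^{-1}=\ln(1+\xi)-\ln\det\bigl(\Id+\bB^{1/2}\bA\bB^{1/2}\bigr).
\]
The $N$ eigenvalues of $\bB^{1/2}\bA\bB^{1/2}$ lie in $[0,C/N]$. The last log-determinant thus equals
\[
\mathrm{tr}(\bA\bB)+O(1/N)=\frac{\EE'\xi}{1+b}+O(1/N).
\]
By \eqref{eq:all}, $\ln(1+\xi)\simeq\ln(1+b)$ and $\EE'\xi\simeq b$. So the increment at step $t$ is $\simeq\ln(1+b_t)-b_t/(1+b_t)$. Sum over $t$ and divide by $N$. The claim follows, since $\bG_0=\bM$ and $\Copt\ln2=-\frac1N\ln\det(\sigma^2\bG_m)$.

\end{document}
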